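\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,parskip,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\med}{\mathrm{med}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Optimal Trade-off between Number and Size of Blocks in Median-of-Means Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-of-means turns an estimator that succeeds with probability $2/3$ into one that fails with probability $e^{-k}$ and withstands $k$ outliers. It runs the estimator on $K\asymp k$ blocks of size $M\asymp n/k$. Recent work on medians of incomplete U-Statistics lets the blocks overlap, but finds that more blocks do not permit larger ones. We show that this is a limitation of the median, and we determine the true trade-off. We assume only that the estimator keeps working when the data distribution is slightly reweighted, which is compatible with heavy tails. The largest block size that any aggregation rule can support with $K\gtrsim k$ evaluations is then, up to absolute constants,
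\[
M\asymp \frac nk\,\min\Big\{\log\frac Kk,\ \sqrt k\Big\}.
\]
Thus $k$ adversarial outliers cost only a factor $\sqrt k$ in sample size, and $e^{\Theta(\sqrt k)}$ evaluations are necessary and sufficient to reach this cost. The optimal rule is explicit: it is the value of a game in which two players discard parts of the sample between random draws. It applies to estimators with values in any metric space, and it gives the same improvement over sample-and-aggregate in differential privacy.
\end{abstract}

\section{Introduction}
Median-of-means (MoM) \cite{NY,LM} obtains confidence and robustness by spending data. The sample is cut into $K$ blocks of $M$ points, a base estimator is run on each block, and the results vote. We recall the guarantee for a yes/no question. Throughout, $k$ plays the role of both $\log(1/\delta)$ and the number of outliers.

\begin{theorem}[Folklore]\label{thm:mom}
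Suppose that a test gives the right answer with probability at least $2/3$ on $M$ i.i.d.\ points. With probability at least $1-e^{-k}$, its majority over $K=36k$ disjoint blocks is right, even if $k$ points are replaced adversarially.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, more than $19k$ blocks are right except with probability $\exp(-72k(5/36)^2)\le e^{-k}$. The outliers affect at most $k$ blocks.
\end{proof}

The price is that the base estimator sees only a fraction $1/(36k)$ of the data. It is natural to hope that overlapping blocks do better. Laforgue, Cl\'emen\c{c}on and Bertail \cite{LCB} introduced medians of randomized and of incomplete U-Statistics. Hieu and Ledent \cite{HL} proved the $n^{-1/2}$ rate for the latter under several sampling schemes, again with blocks of size $M\asymp n/k$. They also showed that blocks much larger than $n$ destroy the sub-Gaussian tail, and they pointed out an asymmetry: $K$ can be increased freely, yet this does not reduce the error of a block.

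This leaves open whether \emph{any} rule can convert more blocks into larger blocks. We show that one can, and we find the exchange rate. Multiplying the number of blocks by $e^{\Theta(\lambda)}$ multiplies the admissible block size by $\lambda$. The gain stops at $\lambda\asymp\sqrt k$, however many blocks are used.

\section{Problem Formulation}
Let $P$ be a distribution on a measurable space $\Omega$. For $t>0$, define its set of \emph{reweightings}
\[
\cN_t(P)=\{Q:\ Q\le 2P,\ \chi^2(Q\|P)\le t\}.
\]
A reweighting at most doubles the expectation of a nonnegative function, so it preserves moment conditions up to constants. We use $t=Ck/n$, where $C$ is the absolute constant of Theorem \ref{thm:rule}. At this scale, $n$ samples cannot separate $Q$ from $P$ with error probability below $e^{-Ck}/4$. Block sizes count data points, not pairs.

\begin{definition}\label{def:reliable}
A possibly randomized test $T:\Omega^M\to\{-1,1\}$ has the \emph{stable answer} $y$ at $P$ if $Q^M(T=y)\ge2/3$ for all $Q\in\cN_{Ck/n}(P)$.

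A \emph{$K$-call procedure} receives $n$ data points and calls $T$ on at most $K$ tuples of $M$ points with distinct indices. It may be randomized and adaptive, and it knows neither $T$ nor $P$. It is \emph{$k$-reliable} if the following holds whenever $T$ has a stable answer $y$ at $P$: on an i.i.d.\ sample from $P$ in which at most $k$ points are replaced adversarially, it outputs $y$ with probability at least $1-e^{-k}$.
\end{definition}

Some stability assumption is unavoidable. If $T$ is only known to work at $P$ itself, Theorem \ref{thm:mom} is optimal (Proposition \ref{prop:lower}(iv)).

\textbf{Open Problem}: Determine $M^\star(n,k,K)$, the largest $M$ for which a $k$-reliable $K$-call procedure exists.

\textbf{The Challenge}: A random block contains about $\lambda=kM/n$ outliers. For large $\lambda$, only a fraction of about $e^{-\lambda}$ of the blocks is clean, so the majority is useless. One could look for $k$ points whose removal makes the remaining blocks unanimous, as in \cite{SS}. But a third of the \emph{clean} blocks may be wrong, and their errors are dependent. Moreover, discarding points biases the remaining sample, and the bias may call for further discards.

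\begin{table}[ht]
\centering\small
\caption{Ways of aggregating blocks, with constants omitted. The last row holds for all $1\le\lambda\le\sqrt k$.}
\begin{tabular}{llll}
\toprule
\textbf{Rule} & \textbf{Calls} & \textbf{Block size} & \textbf{Base estimator must fail with probability}\\
\midrule
Median, disjoint blocks & $k$ & $n/k$ & $\le1/3$ at $P$\\
Median, random blocks \cite{LCB,HL} & $\ge k$ & $n/k$ & a small constant at $P$\\
Covering designs \cite{SS} & $e^{O(\lambda)}k\log n$ & $\lambda n/k$ & $\ll 1/K$ at $P$\\
Theorem \ref{thm:rule} & $4^\lambda k$ & $\lambda n/k$ & $\le1/3$ on $\cN_{Ck/n}(P)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
\subsection{The Optimal Trade-off}
\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $c_0>0$ such that, for $k\ge2$, $n\ge Ck$ and $K\ge4Ck$,
\[
\boxed{c_0\,\frac nk\min\Big\{\log\frac Kk,\sqrt k\Big\}\ \le\ M^\star(n,k,K)\ \le\ 20\,\frac nk\min\Big\{\log\frac Kk,\sqrt k\Big\}.}
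\]
\end{theorem}

The procedure is non-adaptive. It replaces the majority by the following voting rule. A \emph{vote} is a possibly randomized measurable function $f:\Omega^M\to[-1,1]$, evaluated with independent seeds on different blocks.

\begin{theorem}\label{thm:rule}
There is an absolute constant $C$ with the following property. Let $1\le\lambda\le\sqrt k$, $n\ge Ck$ and $M\le\lambda n/(Ck)$. Without looking at the data, one can draw $K\le Ck4^\lambda$ blocks $B_1,\dots,B_K$, each an $M$-tuple of distinct indices, and define from them a function $\Phi:[-1,1]^K\to[-1,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is odd, is nondecreasing in each coordinate, and can be evaluated in $k\,2^{O(\lambda^2)}$ operations.
\item For every $i\in[n]$, changing the votes of all blocks that contain $i$ changes $\Phi$ by at most $1/(100k)$.
\item If $X\sim P^n$ and $\E_{Q^M}f\ge1/3$ for all $Q\in\cN_{Ck/n}(P)$, then
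\[
\P\Big(\Phi\big(f(X_{B_1}),\dots,f(X_{B_K})\big)\ge\tfrac3{16}\Big)\ge1-e^{-k}.
\]
\end{enumerate}
\end{theorem}

On the event in (iii), property (ii) gives $\Phi\ge1/6$ after any $k$ replacements, even if the adversary sees the sample, the blocks and the seeds.

\subsection{The Aggregation Rule}\label{sec:rule}
Let $\ell$ be the largest power of two with $\ell\le\lambda$. Split the sample into $\lceil k/\ell^2\rceil$ groups. Each group consists of $N\asymp\ell^2$ \emph{cells} of $g\asymp n/k$ points. A block is obtained by choosing $\ell$ cells of one group uniformly at random, shuffling their $\ell g$ points, and keeping the first $M$.

Fix a group. For a set of cells $A\subseteq[N]$ with $|A|\ge N/2$, let $W(A)$ be the average vote of the blocks whose cells all lie in $A$. Put $W(A)=0$ if $|A|<N/2$ or if there is no such block. In the \emph{complete} version of the rule, the average runs over all blocks and seeds. In the \emph{incomplete} version, it runs over a random sample of blocks.

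Think of the cells as a deck of cards, and of a game with $R\asymp\ell$ rounds. One player wants the total payoff to be high and the other wants it low. At the start of a round, either player may \emph{strike} cards at a price $c\asymp1/N$ each. Struck cards stay in the deck, and the other cards are called \emph{active}. The round pays $W(A)/R$, where $A$ is the set of active cards in the deck. Then $d=2\ell$ cards are drawn at random and removed.

Formally, set $V_R=0$ and $V_r(\emptyset)=0$. For $0\le r<R$ and $|A|\le N-rd$, define
\begin{align}
G_r(A)&=\tfrac1R W(A)+\E\,V_{r+1}(A\setminus Y),\label{eq:G}\\
V_r(A)&=\med\Big(\max_{i\in A}V_r(A\setminus\{i\})-c,\ \ G_r(A),\ \ \min_{i\in A}V_r(A\setminus\{i\})+c\Big)\quad(A\neq\emptyset).\label{eq:V}
\end{align}
Here $Y$ is a uniform $d$-subset of a deck of $N-rd$ cards that contains $A$. The map from $G_r$ to $V_r$ is the Lipschitz filter of Cummings and Durfee \cite{CD}. Finally, $\Phi$ is the average over the groups of $V_0([N])$ in the incomplete version. The constants are fixed in Appendix \ref{app:not}.

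Parts (i) and (ii) of Theorem \ref{thm:rule} follow from the recursion. The main difficulty is the next statement.

\begin{proposition}\label{prop:game}
Suppose that $M\le\ell g$ and $\E_{Q^M}f\ge1/3$ for all $Q\in\cN_{1/g}(P)$. In the complete version of the rule,
\[
\boxed{\P\big(V_0([N])\le0.3\big)\le e^{-Rd}.}
\]
\end{proposition}
\begin{proof}[Proof (Sketch)]
We condition on the bad event and give the maximizing player a strategy. This player tracks the conditional law of the next card, given the cards drawn so far. The player strikes cells that have become too likely, and cells containing a point that has become too unlikely. An entropy bound shows that these strikes are cheap, even when they answer those of the opponent.

The conditional law can gain only a bounded amount of entropy in total. Hence, in most rounds, the next $\ell$ active cards are almost i.i.d. The points within a cell are still dependent, but shuffling $\ell$ such cells dilutes this dependence. The block is therefore close in total variation to $Q^M$ for some $Q\in\cN_{1/g}(P)$. So most rounds pay well, which contradicts the conditioning. The full proof is in Appendix \ref{app:game}.
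\end{proof}

\section{Consequences for Estimation and Privacy}
In this section $n,k,\lambda,M$ and $K$ are as in Theorem \ref{thm:rule}. The case $\lambda=1$ gives the classical rates.

\begin{corollary}[Estimation in metric spaces]\label{cor:metric}
Let $T$ estimate a parameter $\theta(\cdot)$ in a metric space from $M$ points. Suppose that, for every $Q\in\cN_{Ck/n}(P)$,
\[
Q^M\big(\mathrm{dist}(T,\theta(Q))\le\varepsilon_1\big)\ge\tfrac23,\qquad \mathrm{dist}(\theta(Q),\theta(P))\le\varepsilon_2 .
\]
There is an estimator $\widehat\theta$ that calls $T$ at most $Ck4^\lambda$ times, does not depend on $P,\varepsilon_1,\varepsilon_2$, and satisfies
\[
\mathrm{dist}(\widehat\theta,\theta(P))\le3(\varepsilon_1+\varepsilon_2)
\]
with probability at least $1-e^{-k}$, in the presence of $k$ adversarial outliers.
\end{corollary}

Here $\varepsilon_1$ is a constant-confidence error at sample size $\lambda n/(Ck)$, and $\varepsilon_2$ is the usual two-point modulus at confidence $1-e^{-Ck}$. The gain matters when the first term dominates, as it often does in high-dimensional or degenerate problems.

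\begin{corollary}[Differential privacy]\label{cor:dp}
Let $T$ take values in a finite set $\Theta\subset\mathbb R$. Let $\varepsilon,\beta\in(0,1]$ and $k\ge\varepsilon^{-1}\log(|\Theta|/\beta)$. There is an $\varepsilon$-differentially private algorithm that calls $T$ at most $Ck4^\lambda$ times and has the following property. If an interval $I$ satisfies $Q^M(T\in I)\ge2/3$ for all $Q\in\cN_{Ck/n}(P)$, then the output lies in $I$ with probability at least $1-2\beta$, even with $k$ adversarial outliers.
\end{corollary}

Sample-and-aggregate \cite{NRS} needs $n\gtrsim kM$ for this task. Corollary \ref{cor:dp} needs $n\gtrsim\sqrt k\,M+k$ at $\lambda=\sqrt k$. With $\lambda=\min\{\sqrt k,\sqrt{\log n}\}$, the aggregation runs in polynomial time.

\begin{remark}[Incomplete U-Statistics]\label{rem:kernel}
To illustrate the hypotheses in the setting of \cite{HL}, let $h$ be a symmetric pairwise kernel with Hoeffding decomposition $\theta+h_1(x)+h_1(y)+h_2(x,y)$. Put $\sigma_j=\|h_j\|_2$ and $\sigma^2=2\sigma_1^2+\sigma_2^2<\infty$. Let $T$ average $h$ over $m$ random pairs inside a block. For $n\ge2Ck$, Corollary \ref{cor:metric} gives
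\[
|\widehat\theta-\theta|\lesssim\sigma_1\sqrt{\frac kn}+\|h_2\|_{\mathrm{op}}\frac kn+\sigma_2\frac{k}{\lambda n}+\frac{\sigma}{\sqrt m},
\]
where $\|h_2\|_{\mathrm{op}}\le\sigma_2$ is the operator norm on $L^2(P)$. The term $\sigma_2k/n$ in \cite{JL,LCB} corresponds to $\lambda=1$.
\end{remark}

\section{Impossibility Results}
The next proposition gives the upper bound in Theorem \ref{thm:tradeoff}. It also shows that both the new rule and the stability assumption are needed.

\begin{proposition}\label{prop:lower}
Let $2\le k\le n$ and put $\lambda=kM/n$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\ge7$, every $k$-reliable procedure needs $K>\frac k4e^{\lambda/10}$ calls.
\item If $\lambda>4\sqrt k$, no procedure is $k$-reliable, whatever $K$ is.
\item If $\lambda\ge30$, the majority over blocks chosen independently of the data is not $k$-reliable, whatever $K$ is.
\item If $T$ is only required to succeed at $Q=P$, then confidence $1-e^{-k}$ forces $\lambda\le8$.
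\end{enumerate}
Parts (i)--(iii) remain true when $T$ is promised to succeed at every $Q\ll P$. Parts (ii) and (iv) use no outliers.
\end{proposition}
\begin{proof}[Proof (Sketch)]
In (i) and (iii), the test gives a default answer on any block that contains an outlier. In (ii), the test looks for a repeated point, and with probability $e^{-O(n^2/M^2)}$ the whole sample has none. In (iv), the answer is written on a point of probability $2/M$. See Appendix \ref{app:lower}.
\end{proof}

\section{Related Works}
\textbf{Medians of blocks}: MoM was extended to U-Statistics in \cite{JL}, and to randomized and incomplete blocks in \cite{LCB,HL}. Minsker \cite{Min} showed that the median over all subsets improves the constant in mean estimation. These works use blocks of size $O(n/k)$, up to lower-order factors. A $\sqrt k$ dependence on the confidence is known for specific problems, such as identity testing \cite{DGPP}.

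\textbf{Black-box robustness and privacy}: The closest result is that of Steinke and Steinke \cite{SS}, which builds on \cite{LRSS}. They trade calls against block size using covering designs, including unions of cells. Their lower bound rests on the same counting idea as Proposition \ref{prop:lower}(i). They need no stability assumption, but their analysis requires all $K$ calls to be accurate. If the base estimator has constant failure probability, reducing it to $1/K$ by Theorem \ref{thm:mom} costs a factor $\log K$, which cancels the gain. Our result covers this case.

Blanc and Valiant \cite{BV} handle adaptive corruption by subsampling. Their base algorithm must already tolerate oblivious corruption, and their sample size is of order at least $M^4$. They also give a quadratic lower bound in the spirit of Proposition \ref{prop:lower}(ii). Our base estimator need not tolerate any outlier.

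\textbf{Techniques}: Besides the filter of \cite{CD}, we use Marton's idea of conditioning on the bad event \cite{Mar}. Removing correlations by revealing part of a sample is the pinning method \cite{Mon,RT}, which also underlies information-theoretic de Finetti theorems \cite{BGK}. Lemma \ref{lem:shuffle} uses a standard contraction of Hoeffding components (cf.\ \cite{DKS}), and related bounds for shuffled data appear in \cite{HN}. The corollaries use the selection rule of \cite{NY,HS} and the exponential mechanism \cite{MT}. To our knowledge, the game \eqref{eq:G}--\eqref{eq:V} and its analysis are new.

\section{Conclusion}
We determined, up to absolute constants, how large the blocks can be for each number of blocks. Additional blocks enlarge the admissible block size by a factor $\log(K/k)$, up to a ceiling of $\sqrt k$. The median cannot realize this gain.

Our constants are very large, so the rule is not practical as stated. It also takes $k2^{O(\lambda^2)}$ operations to aggregate $k2^{O(\lambda)}$ votes, and we do not know whether time polynomial in $K$ is possible. Finally, the lower bound on $K$ uses adversarial outliers. We have not determined the number of calls needed for confidence alone.

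\newpage
\appendix
\section{Table of Notations}\label{app:not}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\mu=P^g$ & Law of a cell\\
$\varphi(x)$ & $x\log x-x+1$, a nonnegative convex function with $\varphi(0)=1$\\
$\nu$ & A sub-probability density on $\Omega^g$ with respect to $\mu$\\
$|\nu|,\ \widehat\nu$ & The mass $\int\nu\,d\mu$ and the normalization $\nu/|\nu|$\\
$\bar\nu$ & Average of the $g$ marginals of $\nu$, as a density with respect to $P$\\
$H(\nu)$ & $\int\varphi(\nu)\,d\mu$\\
\bottomrule
\end{tabular}
\end{center}
We fix the following constants, with no attempt at optimization:
\begin{gather*}
\eta=10^{-3},\qquad b=10^{-5},\qquad a=10^{-19},\qquad \kappa=10^{-24},\qquad \gamma=10^{-28},\\
d=2\ell,\qquad R=10^{10}\ell,\qquad L=Rd,\qquad N=L/\gamma=C_0\ell^2,\qquad c=1/(\kappa N),
\end{gather*}
where $C_0=2\cdot10^{38}$. Logarithms are natural.

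\section{Preliminaries}
\subsection{Entropy Bounds}
\begin{lemma}\label{lem:ent}
\begin{enumerate}[label=(\alph*)]
\item We have $(x-1)^2\le4\varphi(x)$ for $x\in[0,2]$, and $x\le14\varphi(x)$ for $x\ge3/2$.
\item If $0\le x\le y$, then $\varphi(x)\le4\varphi(y)+2(y-x)$.
\item Let $H(\nu)\le a$ and $q=\bar\nu/|\nu|$. Then $|\nu|\ge4/5$ and
\[
g\int\varphi(q)\,dP\le H(\widehat\nu)\le2a,\qquad g\,P(q\le1/2)\le14a .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows from $\varphi''(x)=1/x$. The second holds at $3/2$, and $14\varphi'\ge1$ from there on.

(b) If $x\ge1$, then $\varphi(x)\le\varphi(y)$. If $x<1$, then
\[
\varphi(x)\le(1-x)^2\le\big((1-y)_++\min\{1,y-x\}\big)^2\le2(1-y)_+^2+2(y-x),
\]
and $(1-y)_+^2\le2\varphi(y)$.

(c) We have $H(\nu)=|\nu|H(\widehat\nu)+\varphi(|\nu|)$ and $\varphi(4/5)>a$. This gives $|\nu|\ge4/5$ and $H(\widehat\nu)\le2a$. Relative entropy with respect to a product measure is convex and superadditive over coordinates, so $g\int\varphi(q)\,dP\le H(\widehat\nu)$. The last bound follows from $\varphi(1/2)>1/7$.
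\end{proof}

\subsection{Shuffling Dependent Cells}
For a law on $\Omega^g$, its \emph{$\ell$-shuffle} is the law on $\Omega^{\ell g}$ obtained by drawing $\ell$ independent cells and permuting all their points uniformly. Recall that $\ell$ is a power of two.

\begin{lemma}\label{lem:shuffle}
Let $\Lambda$ be a law on $\Omega^g$ with average marginal $\bar\Lambda$, and let $\beta\le1/50$. If $\chi^2(\Lambda\|Q^g)\le\beta^2$ and $\ell g\,\chi^2(\bar\Lambda\|Q)\le\beta^2$, then the $\ell$-shuffle of $\Lambda$ is within total variation distance $\beta$ of $Q^{\ell g}$.
\end{lemma}
\begin{proof}
Norms are in $L^2$ of products of $Q$. The \emph{level} $i$ part of a function is the sum of its Hoeffding components that involve exactly $i$ variables. The symmetrization $\Sym$ is an orthogonal projection that preserves levels.

Let $1+u_j$ be the density of the $2^j$-shuffle of $\Lambda$. Then $u_j$ is symmetric and centered, and
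\[
u_{j+1}=2\,\Sym(u_j\otimes1)+\Sym(u_j\otimes u_j).
\]
A symmetric level $i$ function of $p$ variables has the form $v=\sum_{|I|=i}h(z_I)$ with orthogonal terms. Symmetrizing it over $2p$ variables gives
\[
\|\Sym(v\otimes1)\|^2=\frac{\binom pi}{\binom{2p}i}\|v\|^2\le2^{-i}\|v\|^2 .
\]
The function $u_j\otimes u_j$ has norm $\|u_j\|^2$ and no part of level below $2$. Its level $2$ part is the tensor square of the level $1$ part of $u_j$. Let $x_j,y_j,z_j$ be the norms of the parts of $u_j$ of level $1$, level $2$ and level at least $3$. Then
\[
x_{j+1}\le\sqrt2\,x_j,\qquad y_{j+1}\le y_j+x_j^2,\qquad z_{j+1}\le z_j/\sqrt2+x_j^2+y_j^2+z_j^2 .
\]
By assumption, $x_0^2=g\chi^2(\bar\Lambda\|Q)\le\beta^2/\ell$ and $y_0,z_0\le\beta$. For $2^j\le\ell$, we get $x_j^2\le2^j\beta^2/\ell$ and then $y_j\le\beta+\beta^2$. Induction gives $z_j\le\beta$, because $\beta/\sqrt2+4\beta^2\le\beta$. Hence $\|u_j\|\le2\beta$ when $2^j=\ell$, and the total variation distance is at most half of this.
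\end{proof}

The next lemma supplies a suitable $Q$. It is here that we need points of small density to be absent altogether.

\begin{lemma}\label{lem:product}
Let $\nu\le\nu'\le3/2$ be sub-probability densities with $H(\nu),H(\nu')\le a$. Put $U=\{\bar\nu'<2b\}$ and $\omega=|\nu'|-|\nu|$. Suppose that $\nu$ vanishes on every cell containing a point of $U$, and that $\ell\omega\le\eta^2$. Then there is $Q\in\cN_{1/g}(P)$ such that the $\ell$-shuffle of $\widehat\nu\mu$ is within total variation distance $2\eta$ of $Q^{\ell g}$.
\end{lemma}
\begin{proof}
Let $q=\bar\nu/|\nu|$. It vanishes on $U$, and $q,\widehat\nu\le2$ by Lemma \ref{lem:ent}(c). Put $U'=\{q<b\}\setminus U$ and $y=gP(U')$, so that $y\le14a$.

\textbf{(i) The set $U'$ is small.} On $U'$ we have $\bar\nu'-\bar\nu\ge b$. Let $j(z)$ be the number of points of the cell $z$ that lie in $U'$. Since $j\le1+\binom j2$ and $\nu'\le3/2$,
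\[
by\le g\int_{U'}(\bar\nu'-\bar\nu)\,dP=\int(\nu'-\nu)\,j\,d\mu\le\omega+\tfrac34y^2 .
\]
As $\frac34y\le b/2$, it follows that $by\le2\omega$.

\textbf{(ii) Choice of $Q$.} Let $q'=\max\{q,b\}$ outside $U$ and $q'=0$ on $U$. Its integral $Z$ satisfies $1\le Z\le1+by/g\le1+2\omega/g$. Put $w=q'/Z$ and $Q=wP$. Then $b/2\le w\le2$ outside $U$. By Lemma \ref{lem:ent}(a) and (c),
\[
g\chi^2(Q\|P)\le g\Big(\int q^2\,dP-1\Big)+b^2y\le9a .
\]
Hence $Q\in\cN_{1/g}(P)$. Since $q\le q'$, we also have
\[
\ell g\,\chi^2(qP\|Q)=\ell g\Big(Z\int_{U^c}\frac{q^2}{q'}\,dP-1\Big)\le\ell g(Z-1)\le2\eta^2 .
\]

\textbf{(iii) The cell law is close to $Q^g$.} For $x\in[0,2]$ we have $x^4\le1+4(x-1)+11(x-1)^2$. Therefore $\int\widehat\nu^4d\mu\le1+88a$. Next, use the identity
\[
w^{-2}=1-2(w-1)+(w-1)^2\,\frac{2w+1}{w^2},
\]
together with $\int_{U^c}(w-1)\,dP=P(U)\ge0$. This gives $\int_{U^c}w^{-2}dP\le1+180a/(b^2g)$. By Cauchy--Schwarz on $(U^c)^g$,
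\[
1+\chi^2(\widehat\nu\mu\|Q^g)\le\Big(\int\widehat\nu^4d\mu\Big)^{1/2}\Big(\int_{U^c}w^{-2}dP\Big)^{g/2}\le e^{44a+90a/b^2}\le1+\eta^2 .
\]
Now apply Lemma \ref{lem:shuffle} with $\beta=2\eta$.
\end{proof}

\subsection{Properties of the Recursion}
\begin{lemma}\label{lem:rec}
For any $W$ with values in $[-1,1]$ and $W(\emptyset)=0$, the recursion \eqref{eq:G}--\eqref{eq:V} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|V_r(A)-V_r(A\setminus\{i\})|\le c$ for all $i\in A$.
\item If $V_r(A)<G_r(A)$, then $V_r(A)=V_r(A\setminus\{i\})+c$ for some $i\in A$.
\item $V_r(A)$ depends only on the values of $W$ on subsets of $A$. As a function of $W$, it is odd, nondecreasing and $1$-Lipschitz in the supremum norm. In particular $|V_r|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use induction on $|A|$. For distinct $i,j\in A$, the values $V_r(A\setminus\{i\})$ and $V_r(A\setminus\{j\})$ are both within $c$ of $V_r(A\setminus\{i,j\})$. So the first argument of the median in \eqref{eq:V} is at most the third, and $V_r(A)$ is the projection of $G_r(A)$ onto the interval between them. This proves (a) and (b).

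Part (c) follows by downward induction on $r$ and upward induction on $|A|$, with Lipschitz constant $1-r/R$. Indeed, maxima, minima, medians and averages are monotone and $1$-Lipschitz, and a change of sign exchanges the outer arguments of the median.
\end{proof}

\section{Proof of Proposition \ref{prop:game}}\label{app:game}
Let $\mathcal E=\{V_0([N])\le0.3\}$ and suppose that $\P(\mathcal E)>e^{-L}$. \emph{From now on, the data are drawn conditionally on $\mathcal E$.} We will show that $\E V_0([N])>0.3$, which is a contradiction.

\textbf{Step 1: The play.} Let $\pi$ be a uniform permutation of $[N]$, independent of the data. Round $r\in\{0,\dots,R-1\}$ draws the cards $\pi(rd+1),\dots,\pi(rd+d)$. Let $Z_t\in\Omega^g$ be the content of card $\pi(t)$. Let $e_t\in\{0,1\}$ record whether this card is active when it is drawn. Define
\[
\cG_t=\sigma\big(\text{data},\pi(1),\dots,\pi(t)\big),\qquad\cF_t=\sigma(Z_1,e_1,\dots,Z_t,e_t).
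\]
The strikes of round $r$ will be $\cG_{rd}$-measurable, so that $\cF_t\subseteq\cG_t$.

We call $\pi(N)$ the \emph{tagged card}. It is never drawn. Given $\cG_t$, it is uniform on the remaining deck, as is the next card $\pi(t+1)$. Let $\rho_t$ be the conditional density of $Z_N$ given $\cF_t$. At any moment after exactly $t$ draws, the \emph{active density} is the density of
\[
\P(Z_N\in\cdot\,,\ \text{the tagged card is active}\mid\cF_t).
\]
These densities exist in jointly measurable versions, because $(Z_1,\dots,Z_N)$ has a density with respect to $\mu^N$. Pointwise statements about them are understood almost everywhere. The process $\rho_t(z)$ is a martingale. The active density is at most $\rho_t$, evolves as a martingale during draws, and can only decrease when cards are struck.

Let $\nu_r^0$ be the active density at the start of round $r$, and $\nu_R^0$ its final value. The strikes of round $r$ come in three phases, all restricted to active cards in the deck.
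\begin{enumerate}
\item The defender strikes every card whose content $z$ has $\rho_{rd}(z)>3/2$. The active density becomes $\nu_r'\le3/2$.
\item If $H(\nu_r')\le a$, the defender strikes every card that contains a point of $U_r=\{\bar\nu_r'<2b\}$.
\item While the active set $A$ has $V_r(A)<G_r(A)$, the attacker strikes a card as in Lemma \ref{lem:rec}(b), with ties broken by index.
\end{enumerate}
Let $A_r$ and $\nu_r$ be the resulting active set and active density. The rules of a round depend only on the law of the earlier rounds, so there is no circularity.

Let $S_{\rm def}$ and $S_{\rm att}$ be the total numbers of strikes by the two players. By Lemma \ref{lem:rec}, each strike of the defender raises $V_r$ by at most $c$, and each strike of the attacker lowers it by exactly $c$. Moreover $V_r(A_r)\ge G_r(A_r)$. Summing over the rounds gives
\begin{equation}\label{eq:value}
\E V_0([N])\ge\frac1R\sum_{r<R}\E W(A_r)-c\,\E S_{\rm def}+c\,\E S_{\rm att}.
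\end{equation}

\textbf{Step 2: The draws reveal little about the deck.} Put $J=\E H(\rho_L)$. The density of $(Z_1,\dots,Z_N)$ is at most $e^L$. By the chain rule, the conditional law of $(Z_t)_{t>L}$ given $(Z_t)_{t\le L}$ has expected relative entropy at most $L$ with respect to $\mu^{N-L}$. Conditioning also on the bits $e_1,\dots,e_L$ adds a mutual information of at most $L\log2$. Each $Z_t$ with $t>L$ has conditional density $\rho_L$ given $\cF_L$. Superadditivity therefore gives $(N-L)J\le2L$, and so
\begin{equation}\label{eq:J}
J\le4\gamma .
\end{equation}

Let $\tau(z)$ be the first round $r$ with $\rho_{rd}(z)>3/2$, or $\infty$ if there is none. Since $\varphi(\rho_t(z))$ is a nonnegative submartingale, optional stopping gives
\begin{equation}\label{eq:stop}
\E\int\varphi\big(\rho_{\tau(z)d}(z)\big)\mathbf 1_{\tau(z)<R}\,d\mu(z)\le J .
\end{equation}
Let $s$ be the probability that the tagged card is ever struck, and put $\alpha=4J+2s$. At every time, $\E H(\rho_t)\le J$, and the expected mass of $\rho_t$ minus the active density is at most $s$. By Lemma \ref{lem:ent}(b),
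\begin{equation}\label{eq:alpha}
\E H(\nu_r'),\quad\E H(\nu_r),\quad\E H(\nu_R^0)\ \le\ \alpha .
\end{equation}

\textbf{Step 3: The defense is cheap.} A card with content $z$ can be struck in phase 1 only in round $\tau(z)$. By Lemma \ref{lem:ent}(a) and \eqref{eq:stop}, the tagged card is struck in phase 1 with probability at most
\[
\E\int\rho_{\tau(z)d}(z)\mathbf 1_{\tau(z)<R}\,d\mu(z)\le14J.
\]

Now consider the rounds in which phase 2 is executed. After such a round $r$, the active density vanishes forever on cells that meet $U_r$. Hence the sets $U_r$ of these rounds are nested, up to null sets. Let $U$ be the last of them, or the empty set if there is none. Lemma \ref{lem:ent}(c) gives $gP(U)\le14a\le1$. Since $\nu_R^0$ vanishes on cells that meet $U$, and $\varphi(0)=1$,
\[
H(\nu_R^0)\ge1-(1-P(U))^g\ge gP(U)/2 .
\]
In an executed round $r$, let $U^-$ denote the previous such set. Given $\cF_{rd}$, phase 2 strikes the tagged card with probability at most
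\[
g\int_{U_r}\bar\nu_r'\,dP\le2b\,g\,P(U_r\setminus U^-).
\]
Summing over the rounds, the tagged card is struck in phase 2 with probability at most $2b\,\E[gP(U)]\le4b\alpha$.

The expected number of strikes in a phase equals the deck size times the probability that the phase strikes the tagged card. The deck size lies between $3N/4$ and $N$. Therefore
\[
\E S_{\rm def}/N\le14J+4b\alpha\le15J+8bs,\qquad s\le2\,\E(S_{\rm def}+S_{\rm att})/N .
\]
Since $|V_0|,|W|\le1$, inequality \eqref{eq:value} gives $\E S_{\rm att}\le\E S_{\rm def}+2\kappa N$. Thus $s\le60J+32bs+4\kappa$. With \eqref{eq:J}, this yields
\begin{equation}\label{eq:cheap}
s\le9\kappa,\qquad\alpha\le19\kappa,\qquad c\,\E S_{\rm def}\le60\gamma/\kappa+72b<0.01 .
\end{equation}

\textbf{Step 4: Most rounds are good.} Define
\[
\omega_r=|\nu_r'|-|\nu_r|,\qquad\Delta_r=\E[H(\nu_{r+1}^0)\mid\cF_{rd}]-H(\nu_r).
\]
Both are nonnegative, the second by Jensen's inequality. Also $\sum_r\E\omega_r\le\sum_r\E(|\nu_r^0|-|\nu_r|)=s$. By telescoping,
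\[
\sum_r\E\Delta_r\le\E H(\nu_R^0)+\sum_r\E\big[H(\nu_r^0)-H(\nu_r)\big].
\]
Since $\varphi'=\log$ and $\nu_r\le\nu_r^0\le\rho_{rd}$, we have pointwise
\[
\varphi(\nu_r^0(z))-\varphi(\nu_r(z))\le
\begin{cases}
\nu_r^0(z)-\nu_r(z)&\text{if }r<\tau(z),\\
\varphi(\rho_{rd}(z))&\text{if }r=\tau(z),\\
0&\text{if }r>\tau(z).
\end{cases}
\]
In the last case both densities vanish. By \eqref{eq:stop} and \eqref{eq:alpha}, it follows that $\sum_r\E\Delta_r\le\alpha+s+J\le1$.

Call round $r$ \emph{good} if
\[
H(\nu_r')\le a,\qquad H(\nu_r)\le a,\qquad\ell\omega_r\le\eta^2,\qquad d\Delta_r\le\eta^2 .
\]
This event is $\cF_{rd}$-measurable. By Markov's inequality,
\begin{equation}\label{eq:good}
\frac1R\sum_r\P(\text{round $r$ is not good})\le\frac{2\alpha}a+\frac{3\ell}{R\eta^2}\le10^{-3}.
\end{equation}

\textbf{Step 5: A good round pays well.} For $\ell$ cells, let $F$ denote the vote of the block formed from them, averaged over the shuffle and the seed. Let $\xi_r$ be the value of $F$ on the first $\ell$ active cards drawn in round $r$. If fewer than $\ell$ active cards are drawn, put $\xi_r=1$.

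Condition on $\cF_{rd}$ and suppose that the round is good. Let $\nu_{r,i}$ be the active density after $i$ draws of the round. It describes the next card as well as the tagged one. We compare the true law of the $d$ pairs $(Z_t,e_t)$ with the following modified law. Each bit $e_t$, and the content of each struck card, is generated from its true conditional law given the past. The content of an active card is instead the next term of an independent i.i.d.\ sequence with density $\widehat\nu_r$.

By the chain rule, the relative entropy of the true law with respect to the modified one is $\sum_{i<d}\E\big[|\nu_{r,i}|\,\KL(\widehat\nu_{r,i}\|\widehat\nu_r)\big]$. For sub-probability densities $x$ and $y$,
\[
|x|\,\KL(\widehat x\|\widehat y)\le\int\Big(x\log\frac xy-x+y\Big)d\mu=H(x)-H(y)-\int(x-y)\log y\,d\mu .
\]
Take $x=\nu_{r,i}$ and $y=\nu_r$. The last integral has mean zero by the martingale property, and $\E H(\nu_{r,i})$ is nondecreasing in $i$, with $\nu_{r,d}=\nu_{r+1}^0$. So the relative entropy is at most $d\Delta_r\le\eta^2$. By Pinsker's inequality, the two laws are within total variation distance $\eta$.

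Under the modified law, $\xi_r$ is at least the value of $F$ on the first $\ell$ terms of the i.i.d.\ sequence. Phase 2 was executed, so Lemma \ref{lem:product} applies to $\nu_r\le\nu_r'$. By that lemma and the hypothesis on $f$, this value has mean at least $1/3-4\eta$. Returning to the true law,
\[
\E[\xi_r\mid\cF_{rd}]\ge1/3-6\eta\qquad\text{on good rounds}.
\]

\textbf{Step 6: Conclusion.} Condition on $\cG_{rd}$ and on at least $\ell$ active cards being drawn. The first $\ell$ of them then form a uniform $\ell$-subset of $A_r$. By Markov's inequality, fewer than $\ell$ active cards are drawn with probability at most $2s$. The event $|A_r|<N/2$ requires a third of the deck to be struck, so it has probability at most $3s$. Therefore
\[
\E W(A_r)\ge\E\xi_r-2\cdot2s-3s .
\]
Combining this with Step 5, \eqref{eq:cheap} and \eqref{eq:good}, we get $\frac1R\sum_r\E W(A_r)\ge0.32$. By \eqref{eq:value} and \eqref{eq:cheap}, $\E V_0([N])\ge0.31$. This is the desired contradiction.\qed

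\section{Proofs of Theorems \ref{thm:rule} and \ref{thm:tradeoff}}
\begin{proof}[Proof of Theorem \ref{thm:rule}]
Take $C=6400C_0$. Use $\Gamma=\lceil k/\ell^2\rceil$ groups and cells of $g=\lfloor n/(2C_0k)\rfloor$ points. Since $\ell^2\le k$, we have $\Gamma N\le2C_0k$, so the cells fit into the sample. Since $g\ge n/(4C_0k)$ and $\ell\ge\lambda/2$, we have $M\le\ell g$ and $1/g\le Ck/n$. Draw $K'=3200N4^\ell$ independent blocks in each group. Then $K=\Gamma K'\le Ck4^\lambda$. Write $\widehat W,\widehat V$ for the incomplete version and $W,V$ for the complete one.

(i) Oddness and monotonicity follow from Lemma \ref{lem:rec}(c). The recursion has at most $R2^N$ states per group, and each takes $2^{O(N)}$ operations.

(ii) An index lies in at most one cell $j$ of one group. The value $\widehat V_0([N]\setminus\{j\})$ does not involve blocks that use this cell. By Lemma \ref{lem:rec}(a), changing their votes changes $\widehat V_0([N])$ by at most $2c$. So $\Phi$ changes by at most $2c/\Gamma\le2/(\kappa C_0k)\le1/(100k)$.

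(iii) Fix a group, its data, and a set $A$ with $|A|\ge N/2$. A random block lies in $A$ with probability at least $((N/2-\ell)/N)^\ell\ge4^{-\ell}$. Given the number $n_A$ of sampled blocks in $A$, their votes are i.i.d.\ with mean $W(A)$. By Hoeffding's inequality and the binomial law of $n_A$,
\[
\P\big(|\widehat W(A)-W(A)|>1/20\big)\le2\,\E e^{-n_A/800}\le2\exp\big(-K'4^{-\ell}/1600\big)=2e^{-2N}.
\]
A union bound over $A$ shows that $\|\widehat W-W\|_\infty\le1/20$ except with probability $e^{-N}$. By Lemma \ref{lem:rec}(c) and Proposition \ref{prop:game}, we get $\widehat V_0([N])\ge1/4$ except with probability $2e^{-L}$.

The groups are independent. More than $\Gamma/20$ of them fail with probability at most $2^\Gamma(2e^{-L})^{\Gamma/20}\le e^{-L\Gamma/40}\le e^{-k}$. Otherwise $\Phi\ge\frac{19}{20}\cdot\frac14-\frac1{20}=\frac3{16}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
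For the lower bound, take $\lambda=\min\{\sqrt k,\log_4(K/(Ck))\}\ge1$ and $M=\lfloor\lambda n/(Ck)\rfloor$. Output the sign of $\Phi$ applied to the answers of $T$. Theorem \ref{thm:rule}(iii) for the vote $yT$, together with (i) and (ii), shows that this procedure is $k$-reliable. Since $K\ge4Ck$, the quantity $\log_4(K/(Ck))$ is at least an absolute constant times $\log(K/k)$.

For the upper bound, Proposition \ref{prop:lower} gives $kM/n\le\max\{7,10\log(4K/k)\}\le20\log(K/k)$ and $kM/n\le4\sqrt k$.
\end{proof}

\section{Proofs of the Consequences}
Let $T_1,\dots,T_K$ be the outputs on the blocks. For a set $D$ of outputs, put $v_j(D)=1$ if $T_j\in D$ and $v_j(D)=-1$ otherwise. Write $\Phi[D]=\Phi(v(D))$.

\begin{proof}[Proof of Corollary \ref{cor:metric}]
Say that $D$ \emph{wins} if $\Phi[D]>0$. Any two winning sets share an output, since otherwise $v(D')\le-v(D)$ and $\Phi[D']\le-\Phi[D]<0$. Let $\widehat\theta$ be the center of a smallest winning closed ball among those centered at an output. If there is none, choose $\widehat\theta=T_1$.

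Put $\varepsilon_0=\varepsilon_1+\varepsilon_2$, and let $D$ be the ball of radius $\varepsilon_0$ around $\theta(P)$. By Theorem \ref{thm:rule}, with probability at least $1-e^{-k}$, the set $D$ wins after any $k$ replacements. It then contains an output, and the ball of radius $2\varepsilon_0$ around this output wins by monotonicity. So the chosen ball has radius at most $2\varepsilon_0$, and it meets $D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dp}]
For $t\in\Theta$, put $\psi(t)=\max\{\Phi[(t,\infty)],\Phi[(-\infty,t)]\}$. Output $t$ with probability proportional to $\exp(-50\varepsilon k\psi(t))$. For fixed blocks and seeds, replacing one data point changes $\psi$ by at most $1/(100k)$. Each weight, and also their sum, changes by a factor of at most $e^{\varepsilon/2}$. So the algorithm is $\varepsilon$-differentially private.

Let $t_0$ be the smallest $t\in\Theta$ with $\Phi[(t,\infty)]\le0$, which holds at least for $t=\max\Theta$. Oddness and minimality give $\psi(t_0)\le0$. With probability at least $1-e^{-k}$ we have $\Phi[I]\ge1/6$, and then $\psi(t)\ge1/6$ for all $t\notin I$ by monotonicity. The failure probability is thus at most $e^{-k}+|\Theta|e^{-8\varepsilon k}\le2\beta$.
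\end{proof}

\begin{proof}[Proof of Remark \ref{rem:kernel}]
Take $M=\lfloor\lambda n/(Ck)\rfloor\ge2$ and $t=Ck/n$. Write $Q=(1+u)P\in\cN_t(P)$, and view $h_2$ as an operator on $L^2(P)$. Then
\[
|\theta(Q)-\theta|=|2\langle h_1,u\rangle+\langle u,h_2u\rangle|\le2\sigma_1\sqrt t+\|h_2\|_{\rm op}t .
\]
Under $Q$, the first Hoeffding projection is $h_1+h_2u$ up to a constant. Its variance is at most $4\sigma_1^2+4\|h_2\|_{\rm op}^2t$. The second projection has variance at most $4\sigma_2^2$, and $h$ has variance at most $4\sigma^2$. The variance formula for incomplete U-Statistics (see \cite{HL}) gives
\[
\mathrm{Var}_Q(T)\le\frac{16(\sigma_1^2+\|h_2\|_{\rm op}^2t)}M+\frac{8\sigma_2^2}{M(M-1)}+\frac{4\sigma^2}m .
\]
Apply Chebyshev's inequality and Corollary \ref{cor:metric}, using $1/M\le2t/\lambda$.
\end{proof}

\section{Impossibility Results}\label{app:lower}
We prove Proposition \ref{prop:lower}. Let $P_0$ be the uniform law on $[0,1]$.

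\textbf{(i)} The constant test $T\equiv1$ has stable answer $1$. So, on data from $P_0^n$ and with all calls answered by $1$, a $k$-reliable procedure outputs $1$ with probability at least $1-e^{-k}$.

Now draw $z_1,\dots,z_n$ independently from $P_0$. Let $T_z=1$ on tuples that contain one of these values, and $T_z=-1$ on all other tuples. Then $T_z=-1$ almost surely under every $Q\ll P_0$. Let $I\subseteq[n]$ contain each index independently with probability $k/(10n)$, and replace $X_i$ by $z_i$ for $i\in I$. Averaged over $z$, the resulting data have law $P_0^n$ and are independent of $I$. The replacement exceeds the budget with probability $\P(|I|>k)\le(e/10)^k\le e^{-1.3k}$.

Fix the data and the coins of the procedure, and consider the at most $K$ blocks that it queries when all answers are $1$. The events that these blocks meet $I$ are increasing in $I$, so they are positively correlated by Harris's inequality. If $K\le\frac k4e^{\lambda/10}$, they all occur with probability at least
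\[
(1-e^{-\lambda/10})^K\ge\exp(-2Ke^{-\lambda/10})\ge e^{-k/2}.
\]
In that case all answers are indeed $1$. So for some $z$, the procedure errs against an admissible adversary with probability at least $(1-e^{-k})e^{-k/2}-e^{-1.3k}$. This exceeds $e^{-k}$ for $k\ge2$.

\textbf{(ii)} The assumption means $M>4n/\sqrt k$, so $M>4$. Let $T=-1$ if its input has a repeated value, and $T=1$ otherwise. Then $T=1$ almost surely under every $Q\ll P_0$.

Put $D=\lfloor M(M-1)/3\rfloor\ge M^2/6$, and let $P$ be uniform on $D$ independent draws from $P_0$. Among laws on $D$ points, the uniform one makes repetitions least likely. Hence every $Q\ll P$ satisfies $Q^M(T=1)\le e^{-M(M-1)/(2D)}<1/3$.

We have $n^2<kM^2/16\le kD/2$, and since $k\le n$ this also gives $n\le D/2$. A sample from $P^n$ therefore has no repetition with probability at least $e^{-n^2/D}\ge e^{-k/2}$. Given this event, and averaged over $P$, the sample has law $P_0^n$. So for some $P$, a procedure that is reliable at $P_0$ errs with probability at least $e^{-k/2}(1-e^{-k})>e^{-k}$.

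\textbf{(iii)} Use the construction in (i). Each block avoids $I$ with probability at most $e^{-3}$. By Markov's inequality, at least half of the blocks avoid $I$ with probability at most $2e^{-3}$. The majority is therefore wrong with probability at least $1-2e^{-3}-e^{-1.3k}>0.8$.

\textbf{(iv)} If $M<4$, then $\lambda\le8$ because $k\le n$. Otherwise, for $y=\pm1$, let $P_y$ give mass $2/M$ to $y$ and the remaining mass to $0$. Let $T$ output the first nonzero value that it sees, or $1$ if there is none. It is right at $P_y$ with probability at least $1-e^{-2}$. Under both laws, the sample consists of zeros with probability $(1-2/M)^n\ge e^{-4n/M}$. Any procedure thus errs with probability at least $\frac12e^{-4n/M}$ for one value of $y$. Confidence $1-e^{-k}$ requires $4n/M\ge k-\log2\ge k/2$, that is, $\lambda\le8$.\qed

\end{document}
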